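\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,mathrsfs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}

\begin{document}

\title{An Elementary Proof of Weak Convergence for the Beran Estimator with Generalized Censoring Indicators}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Beran estimator of a conditional survival function still makes sense when the censoring indicators are replaced by random variables in $[0,1]$. Escobar-Bach and Goudet gave its Gaussian limit and identified the indicators of least variance. We give a short proof of their theorem, under weaker bandwidth conditions, from the finite-dimensional central limit theorem and Doob's inequality. No almost sure representation, entropy bound or functional limit theorem is used. The proof shows that the theorem holds as stated at almost every covariate value, and characterizes the exceptional values, which can occur. We also give a short proof of their rate theorem for indicators missing not at random, and improve both rates to $(\log n/n)^{1/2}$.
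\end{abstract}

\section{Introduction}

A right-censored observation consists of a follow-up time and an indicator telling whether the event of interest has occurred. The Kaplan--Meier estimator \cite{KM} and its kernel version for covariates, due to Beran \cite{Beran}, need every indicator. When some are missing, one may substitute a number in $[0,1]$, such as the conditional probability of the event. This substitution can reduce the variance even with complete data \cite{Dikta}. The main limit theorem of Escobar-Bach and Goudet \cite[Theorem 2.1]{EG} describes its effect on the Beran estimator: a substitute with the right conditional mean gives a centered Gaussian limit, whose covariance depends on the conditional second moment of the substitute.

Three routes to such limits are available. The first, taken in \cite{EG}, starts from a linear representation whose remainder is controlled by results of \cite{VKV,EVK}. It continues with a central limit theorem under entropy conditions, a covariance computation and Fernique's continuity criterion. The second proves a functional limit theorem for the kernel estimators of the sub-distribution functions and transfers it to the product; see \cite{Dabrowska}. In the version of Bladt and Furrer \cite{BF}, it uses the bracketing central limit theorem, the Skorokhod representation and the functional delta method. A related result for binary indicators supplied by an expert is given in \cite{BD}. The third route is the counting process method of Aalen \cite{Aalen}, developed for covariates in \cite{MU,LD}. It is set in terms of hazard rates, which need not exist in the model of \cite{EG}, and relies on stochastic integrals and the functional martingale central limit theorem.

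Here we keep two classical ingredients. One is Aalen's martingale, with the exact formula for the error of the hazard estimator. The other is the approximation of an integrator by a step function, familiar from the Helly--Bray lemma and from \cite{Gill}. The error is the integral of a \emph{monotone} random function against a sum of independent processes, so a uniformly small change of that sum has a uniformly small effect. We first change it into a martingale, which costs only the uniform distance between neighboring cumulative hazards. We then freeze the martingale on a fixed finite grid, at a cost bounded by Doob's inequality. What remains is a finite sum of asymptotically independent normal variables. The bias, the random denominator and tightness are thus handled by one approximation, and the limit appears directly as a time-changed Brownian motion.

One qualification is necessary. The assumptions of \cite{EG} do not restrict how the second moment of the indicator varies with the covariate, and the theorem can fail at an individual covariate value $x$ (Remark \ref{rem:example}). We prove it with no additional assumption for almost every $x$, and for every $x$ when the indicators are binary. More precisely, we prove it at every $x$ at which it is true.

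Subsection \ref{sec:model} recalls the model and Subsection \ref{sec:asymp} states the limit theorem. Section \ref{sec:missing}, which is independent of these, treats the second theorem of \cite{EG}, on likelihood estimation with missing indicators. Section \ref{sec:discussion} is a short discussion. All proofs are in the appendix.

\section{Generalized Censoring Indicator}

\subsection{Model and Estimators}
\label{sec:model}

Let $(Y,C,P,X)$ take values in $\RR\times\RR\times[0,1]\times\RR^p$, and fix a version of its conditional law given $X$. The covariate $X$ has density $f$ and support $S_X$. Given $X=z$, the survival time $Y$ and the censoring time $C$ are independent, with distribution functions $F(\cdot|z)$ and $G(\cdot|z)$. Put $T:=Y\wedge C$, $\delta:=\ind_{\{Y\le C\}}$ and
\begin{align*}
H(t|z)&:=\Prob(T\le t\,|\,X=z), & R(t|z)&:=\Prob(T\ge t\,|\,X=z),\\
N(t|z)&:=\E[P\ind_{\{T\le t\}}\,|\,X=z], & V(t|z)&:=\E[P^2\ind_{\{T\le t\}}\,|\,X=z].
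\end{align*}
The function $N$ is written $H^u_p$ in \cite{EG}. We fix $x\in\mathrm{int}(S_X)$ with $f(x)>0$, denote by $\tau_H(x)$ the right endpoint of $H(\cdot|x)$, and often omit the argument $z$ when $z=x$.

The data are independent copies $(T_i,P_i,X_i)$, $1\le i\le n$, of $(T,P,X)$. For a kernel $K$ and a bandwidth $b=b_n$, set
\[
a:=nb^pf(x),\qquad w_i:=\frac1aK\Big(\frac{x-X_i}{b}\Big),\qquad R_n(t):=\sum_{i=1}^nw_i\ind_{\{T_i\ge t\}}.
\]
With the sample ordered by the $T_i$, the generalized Beran estimator is
\begin{equation}
\label{eq:def}
\widehat F_n(t|x):=1-\prod_{T_{(i)}\le t}\Big(1-\frac{w_{(i)}}{\sum_{j\ge i}w_{(j)}}\Big)^{P_{(i)}}.
\end{equation}
This is the estimator of \cite{EG}, since the normalization of the weights cancels. The convention for vanishing denominators will play no role.

\subsection{Asymptotic Properties}
\label{sec:asymp}

We work under the following conditions, where $\|\cdot\|$ is any norm on $\RR^p$.

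\medskip\noindent
{\bf Assumption $(\mathcal H)$.} The density $f$ is continuous at $x$. There are $c,\eta>0$ such that, for all $z\in S_X$, the function $N(\cdot|z)$ is continuous and
\[
\sup_t|H(t|z)-H(t|x)|\le c\|z-x\|^\eta,\qquad \sup_t|N(t|z)-N(t|x)|\le c\|z-x\|^\eta .
\]

\noindent
{\bf Assumption $(\mathcal K)$.} $K$ is a bounded probability density vanishing outside the unit ball.

\medskip\noindent
{\bf Assumption $(\mathcal G)$.} $F(\cdot|x)$ and $G(\cdot|x)$ are continuous.

\medskip\noindent
{\bf Assumption $(\mathcal E)$.} $\E[P\,|\,T,X=x]=\Prob(Y\le C\,|\,T,X=x)$.

\medskip\noindent
{\bf Assumption $(\mathcal B)$.} $b\to0$, $nb^p\to\infty$ and $nb^{p+2\eta}\to0$.

\medskip
These follow from the hypotheses of \cite[Theorem 2.1]{EG}. In particular, the bandwidth $b\to0$ is there required to satisfy $nb^p|\log b|^{-3}\to\infty$ and $nb^{p+2\eta}=O(b^q|\log b|)$ for some $q>0$.

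Write $\|\cdot\|_\tau$ for the supremum norm on $(-\infty,\tau]$, and $\int_{-\infty}^t$ for the integral over $(-\infty,t]$. We need two elementary facts. The first is Abel's inequality.

\begin{lemma}
\label{lem:abel}
On $(-\infty,\tau]$, let $g\ge0$ be nondecreasing, and let $\varphi$ be right-continuous and of bounded variation with $\varphi(-\infty)=0$. Then
\[
\Big\|\int_{-\infty}^{\,\cdot}g\,d\varphi\Big\|_\tau\le2g(\tau)\|\varphi\|_\tau .
\]
\end{lemma}

The second is the usual counting process martingale, with a jump of size $P$.

\begin{lemma}
\label{lem:mart}
Suppose that $N(\cdot|z)$ is continuous and $R(\tau|z)>0$, and put $\Lambda_z(t):=\int_{-\infty}^tdN(s|z)/R(s|z)$. Given $X=z$, the process
\[
m(t):=P\ind_{\{T\le t\}}-\Lambda_z(t\wedge T),\qquad t\le\tau,
\]
is a centered martingale with variance $V(t|z)$.
\end{lemma}

The variance of the estimator is therefore governed by the local average
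\[
V_n(t):=\int K(u)^2\,V(t|x-bu)\,du .
\]
By Helly's theorem, every subsequence of $(V_n)$ has a further subsequence converging pointwise. Since $P\le1$, Assumption $(\mathcal H)$ shows that any such limit $V_*$ satisfies
\begin{equation}
\label{eq:dom}
0\le V_*(t)-V_*(s)\le\|K\|_2^2\,\big(H(t)-H(s)\big),\qquad-\infty\le s<t,
\end{equation}
with $V_*(-\infty)=0$. In particular $V_*$ is continuous. The next proposition is the core of the paper. As usual, $\ell^\infty(I)$ is the space of bounded functions on $I$ with the uniform norm.

\begin{proposition}
\label{prop:main}
Assume $(\mathcal H)$, $(\mathcal K)$, $(\mathcal G)$, $(\mathcal E)$ and $(\mathcal B)$, and let $\tau<\tau_H(x)$. Along any subsequence on which $V_n\to V_*$ pointwise on $(-\infty,\tau]$, the process $\sqrt a\,(\widehat F_n-F)$ converges weakly in $\ell^\infty(-\infty,\tau]$ to
\[
(1-F(t))\,B(v(t)),\qquad v(t):=\int_{-\infty}^t\frac{dV_*}{R^2},
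\]
where $B$ is a standard Brownian motion.
\end{proposition}

The theorem of Escobar-Bach and Goudet follows by identifying $V_*$.

\begin{theorem}
\label{thm:main}
Assume $(\mathcal H)$, $(\mathcal K)$, $(\mathcal G)$, $(\mathcal E)$ and $(\mathcal B)$. Unless $x$ belongs to a Lebesgue null set, which does not depend on $K$ or $(b_n)$, the following holds. For all $\tau_0<\tau_1<\tau_H(x)$, the process $(nb^p)^{1/2}(\widehat F_n(\cdot|x)-F(\cdot|x))$ converges weakly in $\ell^\infty[\tau_0,\tau_1]$ to a continuous centered Gaussian process with covariance
\[
\widehat\Gamma(t,s|x)=\frac{\|K\|_2^2}{f(x)}(1-F(t|x))(1-F(s|x))\int_{-\infty}^{t\wedge s}\frac{\E[P^2|T=y,X=x]}{(1-H(y|x))^2}\,dH(y|x).
\]
This covariance is minimal for $P=\Prob(Y\le C|T,X)$.

At a given point $x$, the stated convergence holds if and only if
\begin{equation}
\label{eq:V}
V_n(t)\longrightarrow\|K\|_2^2\,V(t|x)\qquad\text{for all }t<\tau_H(x).
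\end{equation}
This is the case whenever each function $z\mapsto V(t|z)$ is continuous at $x$, and in particular whenever $P$ takes values in $\{0,1\}$.
\end{theorem}

\begin{remark}
\label{rem:example}
{\rm The null set cannot be removed, even by changing versions of the conditional laws. Let $X$ be uniform on $[-1,1]$, and let $Y,C$ be standard exponential, the three being independent. Then $\delta$ is a fair coin independent of $(T,X)$. Put $P=\delta$ if $X$ lies in
\[
A:=\bigcup_{j\ge0}\{z:4^{-j}/2<|z|\le4^{-j}\},
\]
and $P=1/2$ otherwise. Take $x=0$, $K=\frac12\ind_{[-1,1]}$ and $b=n^{-1/2}$. The functions $F,G,H$ and $N=H/2$ are Lipschitz in $t$ and free of $z$, and all hypotheses of \cite[Theorem 2.1]{EG} hold, with H\"older exponents $1$ and $q=1$. The set $A$ fills two thirds of $[-b,b]$ when $n=16^j$ and one third when $n=4\cdot16^j$. Accordingly, $V_n$ equals $\frac5{12}\|K\|_2^2H$ or $\frac13\|K\|_2^2H$. By Proposition \ref{prop:main}, the two subsequences have different Gaussian limits as soon as $\tau_1>0$.}
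\end{remark}

\section{Missing Censoring Indicators}
\label{sec:missing}

We turn to the model in which the optimal $P$ is estimated in \cite{EG}. Put $W:=(T,X)$, and suppose that $\delta$ is seen only when a binary variable $\xi$ equals $1$. The data are $n$ independent copies of $(W,\xi,\xi\delta)$.

\medskip\noindent
{\bf Assumption $(\mathcal C)$.} Given $W=w$, the pair $(\delta,\xi)$ has the law of $(\ind_{\{U_1\le h_0(w)\}},\ind_{\{U_2\le\ell_0(w)\}})$, where $(U_1,U_2)$ has a known distribution function $D$ with margins $D_1,D_2$.

\medskip
Given classes $\mathscr H\ni h_0$ and $\mathscr L\ni\ell_0$, the two-step estimators are
\begin{align*}
\widehat\ell_n&\in\mathop{\rm argmax}_{\ell\in\mathscr L}\ \sum_{i=1}^n\big[\xi_i\log D_2(\ell)+(1-\xi_i)\log(1-D_2(\ell))\big](W_i),\\
\widehat h_n&\in\mathop{\rm argmax}_{h\in\mathscr H}\sum_{i:\,\xi_i=1}\big[\delta_i\log D(h,\widehat\ell_n)+(1-\delta_i)\log\big(D_2(\widehat\ell_n)-D(h,\widehat\ell_n)\big)\big](W_i).
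\end{align*}
As in \cite{EG}, the maximizers are taken to exist. All estimators are understood to be jointly measurable in the data and their argument.

Both steps are controlled by one likelihood inequality. It combines the Hellinger affinity bound, as used in \cite{BC}, with the ghost sample of \cite{VC}; for the use of paired samples to obtain fast rates, see \cite{Catoni,GSZ}. Let $(W_i,O_i)$ be i.i.d., where $O_i$ takes finitely many values and has conditional law $\pi_0(\cdot|W_i)$. Let $W_1',\dots,W_n'$ be further independent copies of $W_1$. For a conditional law $\pi$, and with $|\cdot|$ the Euclidean norm of vectors indexed by the values of $O_1$, put
\[
Q(\pi):=\sum_{i=1}^n\log\frac{\pi_0(O_i|W_i)}{\pi(O_i|W_i)},\qquad
S(\pi):=\sum_{i=1}^n\big(|\pi-\pi_0|^2(W_i)+|\pi-\pi_0|^2(W_i')\big).
\]

\begin{lemma}
\label{lem:lik}
Let $\Pi\ni\pi_0$ be a class of conditional laws all of whose probabilities are at least $\kappa>0$. Suppose that there is $\nu$ such that, on any $2n$ points with $n\ge2$, $\Pi$ contains a $1/n$-net for the maximum distance with at most $n^\nu$ elements. Then every estimator $\widehat\pi$ with values in $\Pi$ satisfies
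\[
\frac18\,\E S(\widehat\pi)-O(\log n)\ \le\ \E Q(\widehat\pi)\ \le\ \frac1{2\kappa}\,\E S(\widehat\pi)+O(\log n).
\]
\end{lemma}

\begin{theorem}
\label{thm:vc}
Assume $(\mathcal C)$. Let $\mathscr H$ and $\mathscr L$ be VC-subgraph classes with values in compact intervals $[r_1,r_1']$ and $[r_2,r_2']$. Suppose that $D$ is differentiable at every point of $[r_1,r_1']\times[r_2,r_2']$, with both partial derivatives at least $\mu>0$. Then, for $W$ independent of the data,
\[
\E\big[(\widehat h_n-h_0)^2(W)\big]+\E\big[(\widehat\ell_n-\ell_0)^2(W)\big]=O\Big(\frac{\log n}n\Big).
\]
The same bound holds when the squared errors are averaged over $W_1,\dots,W_n$.
\end{theorem}

This contains \cite[Theorem 3.1]{EG}, whose condition on the partial derivatives we read as placing them between the two positive constants introduced there. The upper bound and the Lipschitz condition of that theorem are not needed. Its conclusion is that the root mean squared errors of $\widehat h_n$ and $\widehat\ell_n$ are $O(1/q_{1,n})$ and $O(1/q_{2,n})$, under conditions that force $q_{1,n}\le n^{1/4}$ and $q_{2,n}|\log q_{2,n}|\le\sqrt n$. Both sequences are therefore $o((n/\log n)^{1/2})$.

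\section{Discussion and Perspectives}
\label{sec:discussion}

The limit theorem rests on the monotonicity of the weighted risk set and on the orthogonality of martingale increments. The first removes any need for a rate of convergence of the denominator: we use only its pointwise consistency. The second gives the covariance and shows where the second moment of $P$ enters. The argument bypasses the remainder estimate of \cite[Proposition 2.1]{EG} and does not recover it. Nor do we treat the plug-in step of \cite[Proposition 2.2]{EG}, in which the indicators are estimated from the same sample and the summands are no longer independent. It would be interesting to extend the approximation to that case.

\appendix
\section{Proofs}

Proposition \ref{prop:main} uses three textbook facts.
\begin{itemize}
\item \emph{Lindeberg's theorem.} Row sums of independent centered vectors in $\RR^J$, bounded by constants tending to $0$, converge in law to $\mathcal N(0,\Sigma)$ if the covariance matrices of the sums tend to $\Sigma$.
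\item \emph{Doob's inequality.} A right-continuous martingale satisfies $\E\sup_{s\le t}M(s)^4\le(4/3)^4\,\E M(t)^4$.
\item \emph{The portmanteau theorem.} Weak convergence is equivalent to convergence of the (outer) expectations of all bounded Lipschitz functionals.
\end{itemize}

\noindent\textbf{Proof of Lemma \ref{lem:abel}.}
By Fubini's theorem, $\int_{-\infty}^tg\,d\varphi=\int_0^{g(\tau)}(\int_{I_y}d\varphi)\,dy$, where $I_y:=\{s\le t:g(s)>y\}$. Each $I_y$ is an interval, so $|\int_{I_y}d\varphi|\le2\|\varphi\|_\tau$.\hfill$\Box$

\bigskip
\noindent\textbf{Proof of Lemma \ref{lem:mart}.}
All expectations are conditional on $X=z$. For bounded measurable $\varphi$, Fubini's theorem gives
\[
\E\int_{-\infty}^{t\wedge T}\varphi\,d\Lambda_z=\int_{-\infty}^t\varphi(s)\,dN(s|z)=\E[P\varphi(T)\ind_{\{T\le t\}}].
\]
Taking $\varphi=1$ shows that $\E m(t)=0$. For $s<t$, the increment $m(t)-m(s)$ thus has mean zero. It vanishes outside $\{T>s\}$, which is an atom of the $\sigma$-field generated by $\ind_{\{T\le s\}}(1,T,P)$. This proves the martingale property. Since $\Lambda_z$ is continuous, taking $\varphi=2\Lambda_z$ gives $\E\Lambda_z(t\wedge T)^2=2\E[P\Lambda_z(T)\ind_{\{T\le t\}}]$. These two terms cancel in the expansion of $\E m(t)^2$, leaving $V(t|z)$.\hfill$\Box$

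\bigskip
\noindent\textbf{Proof of Proposition \ref{prop:main}.}
Limits in $n$ are taken along the subsequence, and the constants implied by $\lesssim$ depend neither on $n$ nor on the integer $J$ below. By $(\mathcal E)$ and $(\mathcal G)$, we have $dN=(1-G)\,dF$ and $R=1-H=(1-F)(1-G)$. Hence $\Lambda:=\Lambda_x=-\log(1-F)$.

For bounded $\varphi$ and $k=1,2$, a change of variables and the continuity of $f$ at $x$ give
\begin{equation}
\label{eq:kernel}
a^{k-1}\,\E\sum_iw_i^k\varphi(T_i,P_i)=\int K(u)^k\,\E[\varphi(T,P)|X=x-bu]\,du+o(1).
\end{equation}
Thus $\E\sum_iw_i=O(1)$ and $\E\sum_iw_i^2=O(1/a)$, and Chebyshev's inequality shows that $R_n(t)\to R(t)$ in probability for each $t$. Put $\rho:=R(\tau)/2>0$. The event $\Omega_n:=\{R_n(\tau)\ge\rho\}$ has probability tending to $1$. Expressions with $R_n$ in a denominator are used on $\Omega_n$ only, and are set to zero elsewhere.

\medskip\noindent
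\textbf{Step 1: the error as an integral.}
Since every $N(\cdot|z)$ is continuous, $\E[P_i\ind_{\{T_i=T_j\}}]=0$ for $i\ne j$. So almost surely no observation with $P_i>0$ is tied, and its denominator in (\ref{eq:def}) is $R_n(T_i)$. Now $\max_iw_i\lesssim1/a$, and $|\log(1-u)+u|\le u^2$ for $0\le u\le1/2$. On $\Omega_n$ and for large $n$, the function $-\log(1-\widehat F_n)$ therefore differs on $(-\infty,\tau]$ from
\[
\widehat\Lambda_n(t):=\sum_{T_i\le t}\frac{w_iP_i}{R_n(T_i)}
\]
by at most $\rho^{-2}\sum_iw_i^2=O_\Prob(1/a)$. Define
\[
L_n(t):=\sqrt a\sum_iw_i\big(P_i\ind_{\{T_i\le t\}}-\Lambda(t\wedge T_i)\big),\qquad Z_n(t):=\int_{-\infty}^t\frac{dL_n}{R_n}.
\]
On $\Omega_n$ we have $dL_n=\sqrt a\,R_n\,d(\widehat\Lambda_n-\Lambda)$, so that $Z_n=\sqrt a\,(\widehat\Lambda_n-\Lambda)$ exactly. Hence, uniformly on $(-\infty,\tau]$,
\[
1-\widehat F_n=(1-F)\exp\big(-a^{-1/2}Z_n+O_\Prob(1/a)\big).
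\]
It suffices to prove that $Z_n$ converges weakly to $B\circ v$. Indeed, $\|Z_n\|_\tau$ is then bounded in probability, and expanding the exponential gives $\sqrt a\,(\widehat F_n-F)=(1-F)Z_n+o_\Prob(1)$ uniformly.

\medskip\noindent
\textbf{Step 2: $L_n$ is close to a martingale.}
For $\|z-x\|\le b$ and large $n$, Assumption $(\mathcal H)$ gives $\|R(\cdot|z)-R\|_\tau\le cb^\eta$ and $R(\tau|z)\ge\rho$. Write
\[
\Lambda_z(t)-\Lambda(t)=\int_{-\infty}^t\frac{d\big(N(\cdot|z)-N\big)}{R(\cdot|z)}+\int_{-\infty}^t\Big(\frac1{R(\cdot|z)}-\frac1R\Big)dN .
\]
For $t\le\tau$, the first term is bounded by $2cb^\eta/\rho$ by Lemma \ref{lem:abel}, and the second by $cb^\eta/\rho^2$. Only observations with $\|X_i-x\|\le b$ have positive weight. Summing over these, put
\[
M_n(t):=\sqrt a\sum_iw_i\big(P_i\ind_{\{T_i\le t\}}-\Lambda_{X_i}(t\wedge T_i)\big).
\]
By $(\mathcal B)$,
\begin{equation}
\label{eq:bias}
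\E\|L_n-M_n\|_\tau\lesssim\sqrt a\,b^\eta\longrightarrow0 .
\end{equation}
By Lemma \ref{lem:mart}, $M_n$ is a sum of independent centered martingales, the $X_i$ being included in the initial $\sigma$-field. Each is uniformly $O(a^{-1/2})$. By the same lemma and (\ref{eq:kernel}), $\E M_n(t)^2=V_n(t)+o(1)\to V_*(t)$.

\medskip\noindent
\textbf{Step 3: the martingale is close to a step function.}
Fix $J\ge1$. Since $H$ is continuous, we can choose $-\infty=t_0<t_1<\dots<t_J=\tau$ with $H(t_j)-H(t_{j-1})\le1/J$. For $1\le j\le J$, put
\[
\Delta_{n,j}:=M_n(t_j)-M_n(t_{j-1}),\qquad\sigma_j^2:=V_*(t_j)-V_*(t_{j-1}).
\]
By (\ref{eq:dom}), $\sigma_j^2\lesssim1/J$. Martingale increments are uncorrelated, so Lindeberg's theorem gives
\begin{equation}
\label{eq:clt}
(\Delta_{n,1},\dots,\Delta_{n,J})\ \stackrel{d}{\longrightarrow}\ \mathcal N\big(0,\mathrm{diag}(\sigma_1^2,\dots,\sigma_J^2)\big).
\end{equation}
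Expanding the fourth power of a sum of independent centered terms gives
\[
\E\Delta_{n,j}^4\le3(\E\Delta_{n,j}^2)^2+O(1/a)\,\E\Delta_{n,j}^2\longrightarrow3\sigma_j^4 .
\]
Let $M_n^J(t):=\sum_{t_j\le t}\Delta_{n,j}$. Doob's inequality on each cell of the grid yields
\begin{equation}
\label{eq:doob}
\limsup_n\E\|M_n-M_n^J\|_\tau^4\le(4/3)^4\sum_{j=1}^J3\sigma_j^4\lesssim\frac1J .
\end{equation}

\medskip\noindent
\textbf{Step 4: conclusion.}
Replace $L_n$ by $M_n^J$ in the definition of $Z_n$, and set
\[
Z_n^J(t):=\int_{-\infty}^t\frac{dM_n^J}{R_n}=\sum_{t_j\le t}\frac{\Delta_{n,j}}{R_n(t_j)},\qquad v_J(t):=\sum_{t_j\le t}\frac{\sigma_j^2}{R(t_j)^2}.
\]
By (\ref{eq:clt}) and Slutsky's lemma in $\RR^J$, the step process $Z_n^J$ converges weakly to $B\circ v_J$. Since $1/R_n$ is nondecreasing, Lemma \ref{lem:abel} gives
\[
\|Z_n-Z_n^J\|_\tau\le\frac2\rho\,\|L_n-M_n^J\|_\tau .
\]
By (\ref{eq:bias}) and (\ref{eq:doob}), every bounded $1$-Lipschitz functional $\psi$ on $\ell^\infty(-\infty,\tau]$ therefore satisfies
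\[
\limsup_n\big|\E^*\psi(Z_n)-\E\psi(B\circ v_J)\big|\lesssim J^{-1/4}.
\]
On each cell, both $V_*$ and $R^{-2}$ vary by $O(1/J)$, so $\|v_J-v\|_\tau\lesssim1/J$. The continuity of Brownian paths then gives $\E\psi(B\circ v_J)\to\E\psi(B\circ v)$ as $J\to\infty$. Hence $\E^*\psi(Z_n)\to\E\psi(B\circ v)$.\hfill$\Box$

\bigskip
\noindent\textbf{Proof of Theorem \ref{thm:main}.}
Under (\ref{eq:V}), apply Proposition \ref{prop:main} with $\tau=\tau_1$ and $V_*=\|K\|_2^2V$. The limit $f(x)^{-1/2}(1-F)\,B\circ v$ is continuous, centered and Gaussian. Its covariance is $\widehat\Gamma$, because $dV(y)=\E[P^2|T=y,X=x]\,dH(y)$. By $(\mathcal E)$,
\[
\E[P^2|T,X=x]=\Prob(Y\le C|T,X=x)^2+\mathrm{Var}(P|T,X=x).
\]
The last term is nonnegative and vanishes for $P=\Prob(Y\le C|T,X)$, which proves minimality.

By Lebesgue's differentiation theorem, every $x$ outside a null set satisfies
\[
\int_{\|u\|\le1}|V(t|x-bu)-V(t|x)|\,du\longrightarrow0\quad\text{as }b\to0,\ \text{for all rational }t.
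\]
With $(\mathcal K)$, this gives (\ref{eq:V}) for rational $t$. It extends to all $t$ because $V_n$ is monotone and $V(\cdot|x)$ is continuous. If each $V(t|\cdot)$ is continuous at $x$, then (\ref{eq:V}) is immediate. For binary $P$ we have $V=N$, and this continuity is part of $(\mathcal H)$.

Conversely, suppose that the stated convergence holds, and let $V_*$ be any subsequential limit of $V_n$. Comparing variances with Proposition \ref{prop:main} gives $\int_{-\infty}^tR^{-2}dV_*=\|K\|_2^2\int_{-\infty}^tR^{-2}dV$ for all $t<\tau_H(x)$. So $V_*=\|K\|_2^2V$ on that range, and (\ref{eq:V}) follows from Helly's theorem.\hfill$\Box$

\bigskip
\noindent\textbf{Proof of Lemma \ref{lem:lik}.}
For $\pi\in\Pi$ we have, at every value of the conditioning variable,
\begin{align*}
\sum_o\pi_0\sqrt{\pi/\pi_0}&=1-\frac12\sum_o(\sqrt\pi-\sqrt{\pi_0})^2\le1-\frac{|\pi-\pi_0|^2}8,\\
\sum_o\pi_0\,(\pi_0/\pi)&=1+\sum_o\frac{(\pi-\pi_0)^2}\pi\le1+\frac{|\pi-\pi_0|^2}\kappa .
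\end{align*}
Let $\E'$ denote expectation given the unordered pairs $\{W_i,W_i'\}$. Under this conditioning, $S(\pi)$ is constant, the $(W_i,O_i)$ are independent, and $W_i$ is uniform on its pair. Averaging the inequalities over each pair, using $1+u\le e^u$ and multiplying over $i$, we get
\[
\E'\exp\Big(\frac{S(\pi)}{16}-\frac{Q(\pi)}2\Big)\le1,\qquad\E'\exp\Big(Q(\pi)-\frac{S(\pi)}{2\kappa}\Big)\le1 .
\]
Fix a net on the $2n$ points. By Jensen's inequality, the maximum over the net of either exponent has conditional mean at most $\nu\log n$. Replacing $\widehat\pi$ by a nearest point of the net changes $Q$ and $S$ by $O(1)$, since each of their terms changes by $O(1/n)$. Taking expectations proves the lemma.\hfill$\Box$

\bigskip
\noindent\textbf{Proof of Theorem \ref{thm:vc}.}
Under $(h,\ell)$, the outcomes $\{\xi=0\}$, $\{\xi=1,\delta=1\}$ and $\{\xi=1,\delta=0\}$ have conditional probabilities
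\[
\pi_{h,\ell}:=\big(1-D_2(\ell),\ D(h,\ell),\ D_2(\ell)-D(h,\ell)\big).
\]
These are at least $\Prob(U_2>r_2')$, $\Prob(U_1\le r_1,U_2\le r_2)$ and $\Prob(U_1>r_1',U_2\le r_2)$, respectively. All three numbers are positive, since otherwise a partial derivative of $D$ would vanish at a corner of the rectangle. Being the probability of a quadrant, each coordinate of $\pi_{h,\ell}$ differs from that of $\pi_{h',\ell'}$ by at most
\begin{equation}
\label{eq:lip}
|D_1(h)-D_1(h')|+|D_2(\ell)-D_2(\ell')| .
\end{equation}

Composition with a monotone function preserves the VC-subgraph property. Moreover, for a VC-subgraph class with values in $[0,1]$ there are constants $A,d$ such that, for every probability measure and every $\varepsilon\in(0,1)$, the class contains an $\varepsilon$-net in $L_1$ of size at most $(A/\varepsilon)^d$ \cite[Lemma 2.6.18 and Theorem 2.6.7]{VW}. Apply this to $D_1\circ\mathscr H$ and $D_2\circ\mathscr L$, with the uniform measure on $2n$ points and $\varepsilon=1/(4n^2)$. We obtain $1/(2n)$-nets for the maximum distance on these points, of size polynomial in $n$. By (\ref{eq:lip}), Lemma \ref{lem:lik} applies to the class $\{\pi_{h,\ell}\}$. It also applies to the class $\{(1-D_2(\ell),D_2(\ell))\}$ of laws of $\xi$.

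\medskip\noindent
\textbf{Step 1.} In the model for $\xi$ alone, $\widehat\ell_n$ maximizes the likelihood, so $Q\le0$ at this estimator. The first inequality of Lemma \ref{lem:lik} shows that the sum of $(D_2(\widehat\ell_n)-D_2(\ell_0))^2$ over the $2n$ points $W_i,W_i'$ has mean $O(\log n)$. Returning to the three-outcome model, (\ref{eq:lip}) gives
\[
\E S(\widetilde\pi)=O(\log n),\qquad\text{where }\widetilde\pi:=\pi_{h_0,\widehat\ell_n}.
\]

\noindent
\textbf{Step 2.} Put $\widehat\pi:=\pi_{\widehat h_n,\widehat\ell_n}$. The first coordinate of $\pi_{h,\ell}$ does not involve $h$, so the definition of $\widehat h_n$ gives $Q(\widehat\pi)\le Q(\widetilde\pi)$. By both inequalities of Lemma \ref{lem:lik},
\[
\frac18\,\E S(\widehat\pi)\le\E Q(\widetilde\pi)+O(\log n)\le\frac1{2\kappa}\,\E S(\widetilde\pi)+O(\log n)=O(\log n).
\]
Finally, the mean value theorem applied to the second coordinate gives, pointwise,
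\[
\mu|\widehat\ell_n-\ell_0|\le|\widetilde\pi-\pi_0|,\qquad
\mu|\widehat h_n-h_0|\le|\widehat\pi-\widetilde\pi|\le|\widehat\pi-\pi_0|+|\widetilde\pi-\pi_0| .
\]
The squared errors of both estimators, summed over all the $W_i$ and $W_i'$, thus have mean $O(\log n)$. Dividing by $n$ proves both assertions, since the $W_i'$ are independent of the data.\hfill$\Box$

\end{document}
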